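# Inductive Learning of DNF from Examples That Are Not Near Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which examples make DNF formulas hard to learn, and show that for a learner with membership queries only near misses do. An $r$-near miss is a negative example within Hamming distance $r$ of a positive one. For every constant $\gamma>0$ we give a polynomial algorithm that learns any $s$-term DNF, under any distribution, with error at most $\varepsilon$ outside the $(\gamma\log s)$-near misses. Its hypothesis is a DNF. The threshold is sharp: if one-way functions exist and juntas are hard to learn, no polynomial algorithm achieves $r=o(\log s)$. For general $r$ the exponent of the running time is $s^{O(1/r)}$, and this form is optimal unless all DNF formulas can be learned with queries in subexponential time. We also show that one generic example per term, together with queries, determines a DNF everywhere up to $O(\log s)$-near misses.

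## 1 Introduction

The cost of learning a class of concepts depends on the data the learner must handle. Ling [1991] asked which data make learning cheap. He showed that general DNF is PAC-learnable if the presentation contains, for each term, a constant number of examples whose least general generalization is exactly that term. He left open whether one example per term suffices to infer a DNF of polynomial size, and he proposed to study good negative examples.

Later work shows how little can be expected from arbitrary data. Under a random $k$-SAT assumption, DNF is not polynomially PAC-learnable [Daniely and Shalev-Shwartz, 2016]. If one-way functions exist, membership queries do not change this [Angluin and Kharitonov, 1995]. For $s$ terms and $n$ variables, the best distribution-free algorithms take time $2^{O(n^{1/3}\log n\log s)}$ [Klivans and Servedio, 2004] or, with queries, $\mathrm{poly}(n)\,2^{\tilde O(\sqrt s)}$ [Alman *et al.*, 2025b]. The polynomial algorithm of Jackson [1997] needs the uniform distribution or a similar product distribution.

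In the hard instances of Angluin and Kharitonov, every negative example that is drawn becomes positive when one bit is changed. We prove that something of this kind must happen in every hard instance. With membership queries, any $s$-term DNF can be learned under any distribution, up to its $r$-near misses, in time
$$(ns/\varepsilon\delta)^{O((2s)^{70/r})}.$$
This is polynomial when $r=\Omega(\log s)$ and quasi-polynomial when $r=\Omega(\log s/\log\log s)$. Nothing is assumed about the positive examples, the lengths of the terms, or their overlaps.

We start from one positive example and recover a nearby term up to logarithmically many literals. This already handles presentations with one generic example per term. We then correct the approximate terms, generalizing on positive examples and specializing on negative ones. Each correction repairs $\Omega(r)$ literals at once, so only constantly many are needed when $r=\Omega(\log s)$. Finally we give matching hardness results.

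Several earlier results are close to ours. Blum *et al.* [1998] study distributions that avoid the boundary of the target. They learn subclasses of monotone DNF in a harder model, where queries near the boundary are unreliable. Bary-Weisberg *et al.* [2020] learn DNF with local queries from "evident" positive examples, which satisfy one term and are not adjacent to any other. Alman *et al.* [2025a] find, in time $(ns)^{O(\log ns)}$, a list containing one term of an arbitrary DNF. They use it to learn, in quasi-polynomial time, DNF whose terms have equal length. Our Lemma 4.1 comes within $O(\log s)$ literals of a term in polynomial time, and such a list follows by enumeration.

## 2 Walks with Membership Queries

A *term* is a set of literals with no complementary pair. An *example* is identified with the set of its $n$ true literals. Thus $x$ satisfies $t$ when $t\subseteq x$, and $|t\setminus x|$ is the distance from $x$ to the nearest example satisfying $t$.

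The target $f$ is a disjunction of at most $s$ terms. The learner knows $n$ and $s$ and may ask for the value of $f$ on any example. We write $\triangle$ for symmetric difference and $\log$ for $\log_2$, and we assume $\varepsilon,\delta\le 1/2$.

We use the walk from the monotone theory of Bshouty [1995]. Let $x$ be positive and $z$ arbitrary. WALK$(x,z)$ repeatedly flips the first variable on which the current example differs from $z$ and whose flip keeps $f$ true. It returns the current example when no such variable remains. This takes $O(n^2)$ queries.

**Lemma 2.1** *If $y=\mathrm{WALK}(x,z)$ satisfies the term $u$ of $f$, then $u\setminus z=y\setminus z\subseteq x$.*

*Proof.* The walk only introduces literals of $z$, so $y\setminus z\subseteq x$. Since $u\subseteq y$, we have $u\setminus z\subseteq y\setminus z$. Negating any literal of $y\setminus z$ falsifies $f$, and hence $u$. So that literal belongs to $u$. ∎

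## 3 Intuitions of Near Misses

Winston [1984] recommended near misses as teaching material, since a negative example that almost fits a concept points to what matters. But near misses are also the examples whose classification requires the most exact knowledge of the target. We separate them from the other data.

**Definition.** An *$r$-near miss* of $f$ is a negative example $b$ with $|t\setminus b|\le r$ for some term $t$ of $f$. Equivalently, $b$ is negative and within Hamming distance $r$ of $f^{-1}(1)$.

**Definition.** An algorithm *learns DNF up to $r$-near misses* if the following holds for every target $f$ and every distribution $D$ on $\{0,1\}^n$. Given labeled examples from $D$ and membership queries, with probability at least $1-\delta$ it outputs a hypothesis $h$ with
$$\Pr_{x\sim D}[\,h(x)\ne f(x)\text{ and }x\text{ is not an }r\text{-near miss}\,]\le\varepsilon .$$

The total error is then at most $\varepsilon$ plus the probability of a near miss. If $D$ produces no near misses, this is PAC-learning with queries [Valiant, 1984]. Whether an example is a near miss depends only on that example and on the function $f$, so no teacher is needed to arrange the data.

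The threshold $\log s$ comes from a simple count. Suppose each variable of an example may be flipped with probability $1/K$. A term at distance $d$ can then be reached with probability at most $K^{-d}$. If $K^d$ is much larger than $s$, no such term is likely to be reached. Queries in a random subcube through an example therefore see only the terms near it.

## 4 Finding a Term from One Example

**Definition.** A term $c$ is an *$L$-approximation* of a term $t$ if $|c\triangle t|\le L$ and $c$ contains the negation of no literal of $t$.

### 4.1 Voting

Fix a positive example $a$ and an integer $K\ge2$, and put $q=1/K$. For $R\subseteq a$, let $a^R$ be $a$ with the literals of $R$ negated. Let
$$V(R)=\mathrm{WALK}(a,a^R)\cap R .$$
For the analysis, let $\tau(R)$ be the first term of $f$ satisfied at the end of this walk. The walk changes only literals of $R$, so Lemma 2.1 gives
$$V(R)=\tau(R)\cap R,\qquad \tau(R)\setminus a\subseteq\{\neg\ell:\ell\in R\setminus V(R)\}.\tag{1}$$

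One walk thus shows a part of one term. Different walks may show different terms, so we keep those that agree with a reference walk. The same device is used to decode direct products [Impagliazzo *et al.*, 2010].

A *random set* contains each literal of $a$ independently with probability $q$. The procedure VOTE$(a,K)$ is as follows.

1. Draw a random set $R_0$, and then $m=\lceil CsK^2\log(4n)\rceil$ further random sets, where $C$ is a large constant.
2. Call a set $R$ *compatible* if $V(R)\cap R_0=V(R_0)\cap R$.
3. Return the literals that belong to $V(R)$ for more than a fraction $q/4$ of the compatible sets among the $m$ drawn. If there are no compatible sets, return the empty term.

**Lemma 4.1** *Let $L=64K^3\ln(4Ks)$. For every positive example $a$ there is a term $t$ of $f$ with $|t\setminus a|\le\log_K s$ such that VOTE$(a,K)$ returns an $L$-approximation of $t$ with probability at least $1/(4s)$. The procedure runs in time polynomial in $n$, $s$ and $K$.*

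*Proof.* Choose $t$ with $\Pr[\tau(R)=t]\ge1/s$. By (1), this event requires $|t\setminus a|$ specified literals to lie in $R$. Hence $q^{|t\setminus a|}\ge1/s$, which gives $|t\setminus a|\le\log_K s$.

*Choice of the reference.* For a term $u$ of $f$, put $\Delta(u)=(u\triangle t)\cap a$. Call $u$ *remote* if $|\Delta(u)|>B$, where $B=K^2\ln(32Ks^3)$. Define
$$\beta(R_0)=\sum_{u\text{ remote}}(1-q)^{|R_0\cap\Delta(u)|}.$$
Then
$$\mathbf E\,\beta(R_0)=\sum_{u\text{ remote}}(1-q^2)^{|\Delta(u)|}\le se^{-q^2B}=\frac1{32Ks^2}.$$
By Markov's inequality, $\beta(R_0)>1/(16Ks)$ with probability at most $1/(2s)$. So with probability at least $1/(2s)$ we have both $\tau(R_0)=t$ and $\beta(R_0)\le1/(16Ks)$. Fix such an $R_0$.

Let $E$ be the event that a fresh random set $R$ is compatible. By (1), $E$ holds exactly when $R\cap R_0\cap\Delta(\tau(R))$ is empty. In particular $E$ holds whenever $\tau(R)=t$, so $\Pr[E]\ge1/s$. It follows that
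$$\Pr[\tau(R)\text{ is remote}\mid E]\le s\,\beta(R_0)\le q/16 .\tag{2}$$

*Two small sets of literals.* For $\ell\in a$ define
$$e_\ell=\Pr[\ell\in\Delta(\tau(R))\mid E],\quad \sigma_\ell=\Pr[\ell\in R\mid E],\quad \pi_\ell=\Pr[\ell\in V(R)\mid E].$$

Let $I=\{\ell:e_\ell\ge q/8\}$. By (2), terms that are not remote contribute at least $q/16$ to $e_\ell$ for each $\ell\in I$. Their total contribution to $\sum_\ell e_\ell$ is at most $B$. Therefore $|I|\le16KB$.

Let $J=\{\ell:\sigma_\ell<q/2\}$. Given $E$, the expectation of $|R\cap J|$ is at most $q|J|/2$. By Markov's inequality, the event $|R\cap J|\le\frac34q|J|$ has conditional probability at least $1/3$, and hence probability at least $1/(3s)$. By the Chernoff bound its probability is at most $e^{-q|J|/32}$. Therefore $|J|\le32K\ln(3s)$.

*The vote.* Let $\ell\in a\setminus(I\cup J)$. If $\ell\in t$, then $\pi_\ell\ge\sigma_\ell-e_\ell>3q/8$. If $\ell\notin t$, then $\pi_\ell\le e_\ell<q/8$.

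For $C$ large, the Chernoff and Hoeffding bounds show that, with probability at least $1/2$, at least $m/(2s)$ of the sets drawn are compatible and all $n$ observed frequencies are within $q/8$ of the $\pi_\ell$. The output $c\subseteq a$ then agrees with $t$ on $a\setminus(I\cup J)$. Hence
$$|c\triangle t|\le16KB+32K\ln(3s)+\log_Ks\le L.$$

Finally, suppose $\ell\in a$ and $\neg\ell\in t$. Then $\ell\in R_0\setminus V(R_0)$ by (1). No compatible $R$ has $\ell\in V(R)$, so $\ell\notin c$. ∎

### 4.2 Generic Representative Sets

Ling's *basic representative set* consists of one positive example for each term. Such a set can be useless even with queries, as a block version of an example of Angluin [1988] shows.

Take disjoint conjunctions $X_1,Y_1,\dots,X_k,Y_k$ of $r+1$ variables each. Let $f=T\vee\bigvee_iX_iY_i$, where $T$ conjoins one member of each pair. The all-ones example satisfies every term. A query that satisfies no $X_iY_i$ satisfies at most one of the $2^k$ choices of $T$. The least example satisfying $T$ is at distance more than $r$ from every $X_iY_i$ and from every other choice of $T$. Thus $\Omega(2^k)$ queries are needed to be correct outside the $r$-near misses.

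The trouble is that the example is accidentally close to unrelated terms. Once this is excluded, one example per term is enough.

**Definition.** An example $a$ satisfying the term $T$ is *$j$-generic* for $T$ if every term $t$ of $f$ with $|t\setminus a|\le\log s$ has $|t\setminus T|\le j$. A *$j$-generic representative presentation* is a set of positive examples that contains a $j$-generic example for every term. Its other members are arbitrary.

With probability at least $1-\delta$, one uniformly random satisfying assignment of each term gives such a presentation with $j=8\ln(s^2/\delta)$. Indeed, if $|t\setminus T|>j$, then $|t\setminus a|$ dominates the number of heads in $|t\setminus T|$ fair tosses. So it exceeds $j/4\ge\log s$ except with probability $e^{-j/8}$, and there are at most $s^2$ pairs $(t,T)$.

**Theorem 4.2** *From a $j$-generic representative presentation of size $p$ and membership queries, one can compute in time $\mathrm{poly}(n,s,p,\log(1/\delta))$ a hypothesis $h$ with the following property. With probability at least $1-\delta$, $h$ accepts every positive example, and every negative example it accepts is a $(j+O(\log 2s))$-near miss.*

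*Proof.* Take $K=2$, so that $2^L$ is polynomial in $s$. Run VOTE $\lceil4s\ln(2p/\delta)\rceil$ times on each example. For each output $c$, use queries to estimate the fraction of its satisfying assignments that are positive. Make all estimates accurate to within $2^{-L-2}$, with total failure probability at most $\delta/2$. Keep $c$ if its estimate is at least $2^{-L-1}$. Let $h$ accept $x$ when $|c\setminus x|\le L+j$ for some kept $c$.

Let $a$ be generic for $T$. Except with probability $\delta/2$ over all examples, some run on $a$ returns an $L$-approximation $c$ of a term $t$ with $|t\setminus a|\le\log s$. At least a fraction $2^{-L}$ of the assignments satisfying $c$ satisfy $t$, so $c$ is kept. Every $x\supseteq T$ has $|c\setminus x|\le|c\setminus t|+|t\setminus T|\le L+j$, and is accepted.

Conversely, if $c$ is kept, some term $u$ of $f$ is satisfied by at least a fraction $2^{-L-2}/s$ of the assignments satisfying $c$. Hence $|u\setminus c|\le L+2+\log s$. Any $x$ accepted through $c$ has $|u\setminus x|\le2L+j+2+\log s$. ∎

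## 5 Using Negative Examples

The constant in $O(\log s)$ above is large, and an $L$-approximation says almost nothing about a term shorter than $L$. We now remove this limitation, and also the genericity assumption.

Let $S$ be any set of $p$ correctly labeled examples, and let $0<r\le10\log(2s)$. Put
$$K=\lceil(2s)^{10/r}\rceil,\qquad L=64K^3\ln(4Ks),\qquad d=\lfloor10L/r\rfloor,$$
$$M=\lceil2K^{L+r}\ln(2sp(d+1)/\delta)\rceil .$$
Note that $K\ge2$ and $K^{r/10}\ge2s$.

Figure 1 gives the algorithm REFINE. It deletes literals in response to positive examples and adds literals in response to negative ones. A negative example is marked only when a positive example within distance $r$ of it has been found. So every marked example is an $r$-near miss.

```
C[0] = the outputs of ⌈4s ln(2p/δ)⌉ runs of VOTE(a,K)
       for each positive a in S
for i = 0,...,d and each c in C[i]
   for each positive a in S with |c \ a| ≤ L + r      {generalize}
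      put c \ W into C[i+1] for every W ⊆ c \ a
   for each negative b in S with |c \ b| ≤ r/2        {specialize}
      repeat M times                                  {one probe}
         x = b with each variable not occurring in c ∩ b
             flipped independently with probability 1/K
         if f(x) = 1 then
            V = WALK(x,b) \ b
            if |V| ≤ r then mark b
            else if |V| ≤ L + r then
               put c ∪ W into C[i+1] for every W ⊆ V
call c in C[0] ∪ ... ∪ C[d] safe if |c \ b| > r/2
     for every unmarked negative b in S
say that c covers a if |c \ a| ≤ r/5
output a greedy cover H of the positive examples by safe terms
```

FIGURE 1: THE REFINE ALGORITHM

The main point is that a probe reveals literals of a prescribed term $t$, even though the walk may end in a different term.

**Lemma 5.1** *Let $c$ be an $L$-approximation of a term $t$ of $f$, and let $b$ be a negative example with $|c\setminus b|\le r/2$. With probability at least $\frac12K^{-(L+r)}$, a probe for $(c,b)$ produces a set $V$ with $|V\setminus t|<r/10$ and $|V|\le L+r$.*

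*Proof.* The term $t$ has at most $L+r/2$ literals outside $c\cap b$. Their variables do not occur in $c\cap b$, because $c$ contains the negation of no literal of $t$. Each of these literals is therefore true in $x$ independently with probability at least $1/K$. So $t\subseteq x$ with probability at least $K^{-(L+r)}$. Condition on this event.

Let $u$ be a term of $f$, and consider a literal of $(u\setminus b)\setminus t$. If its variable occurs in $t$, the literal is false in $x$. Otherwise it is true only if its variable was flipped, and these flips are still independent, each with probability at most $1/K$. Hence the probability that some set $(u\setminus b)\setminus t$ of size at least $r/10$ lies in $x$ is at most $sK^{-r/10}\le1/2$.

Suppose this does not happen. By Lemma 2.1, $V=u\setminus b\subseteq x$ for some term $u$. So $|V\setminus t|<r/10$. Also $|V\cap t|\le|t\setminus b|\le L+r/2$, which bounds $|V|$. ∎

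Call a probe *successful* if it produces such a set.

**Theorem 5.2** *REFINE runs in time $n^{O(1)}(ps/\delta)^{O(K^7)}$. With probability at least $1-\delta$ it outputs a set $H$ of at most $s(1+\ln p)$ terms such that*

*(a) every positive $a\in S$ has $|c\setminus a|\le r/5$ for some $c\in H$;*

*(b) every negative $b\in S$ that is not an $r$-near miss has $|c\setminus b|>r/2$ for all $c\in H$.*

*Proof.* For each positive $a\in S$, let $t_a$ be the term given by Lemma 4.1. Then $|t_a\setminus a|\le\log_Ks<r/10$. Except with probability $\delta/2$, the set $C[0]$ contains an $L$-approximation of every $t_a$.

Fix one of the at most $s$ distinct terms $t=t_a$. We show that some safe term covers every positive $a'\in S$ with $|t\setminus a'|\le r/10$. To do so we follow a sequence of terms $c\in C[i]$, for $i=0,1,\dots$, each an $(L-ir/10)$-approximation of $t$.

Assume that, for each $c$ in the sequence, every negative $b\in S$ with $|c\setminus b|\le r/2$ receives a successful probe. The probes at level $i$ are independent of the choice of $c\in C[i]$. By Lemma 5.1 and the choice of $M$, the assumption fails for some $t$, $i$ or $b$ with probability at most $\delta/2$.

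There are three cases.

1. Some positive $a'\in S$ has $|t\setminus a'|\le r/10$ and $|c\setminus a'|>r/5$. Then $|c\setminus a'|\le L+r/10$, and $W=(c\setminus a')\setminus t$ has more than $r/10$ elements. Continue with $c\setminus W\in C[i+1]$.

2. Some successful probe, for an example $b$, has $|V|>r$. Since $V$ is disjoint from $b$, we have $|V\cap c|\le|c\setminus b|\le r/2$. So $W=(V\cap t)\setminus c$ has more than $r-r/10-r/2>r/10$ elements. Continue with $c\cup W\in C[i+1]$.

3. Neither case applies. Then $c$ covers the required positive examples. Every negative $b\in S$ with $|c\setminus b|\le r/2$ has been marked, so $c$ is safe.

Cases 1 and 2 reduce $|c\triangle t|$ by more than $r/10$ and add only literals of $t$, so they preserve the invariant. Since $|c\triangle t|\ge0$, case 3 occurs at some level $i\le d$.

Thus at most $s$ safe terms cover all the positive examples, and the greedy cover has at most $s(1+\ln p)$ terms. This proves (a). Property (b) holds because only $r$-near misses are marked.

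For the time bound, $10/r\le\ln K/\ln(2s)$ gives $d=O(K^3\log^2K)$. Each term has at most $p(M+1)2^{L+r}$ successors. Since $r\le10\log(2s)$, the logarithm of this number is $O(K^3\log^2K\cdot\log(ps/\delta))$. The total number of terms and probes is therefore $(ps/\delta)^{O(K^7)}$. ∎

## 6 PAC-Learning DNF up to Near Misses

Theorem 5.2 compresses any sample into a short list of terms, and leaves a gap between the distances $r/5$ and $r/2$. Compression gives generalization, by the argument of Blumer *et al.* [1987]. The gap lets us turn the list into a DNF, by the bit sampling of Indyk and Motwani [1998].

**Theorem 6.1** *For every $r>0$, $s$-term DNF is learnable up to $r$-near misses with sample size $O((ns/\varepsilon)\log(ns/\varepsilon\delta))$ and time complexity*
$$(ns/\varepsilon\delta)^{O((2s)^{70/r})}.$$
*The hypothesis is a DNF with at most $(s^2/\varepsilon\delta)\log^{O(1)}(ns/\varepsilon\delta)$ terms. In particular, for every constant $\gamma>0$, DNF is polynomially learnable by DNF up to $\gamma\log(2s)$-near misses.*

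*Proof.* If $r>10\log(2s)$, replace $r$ by $10\log(2s)$. This only strengthens the guarantee, and the exponent is constant in both cases.

Draw $p$ examples and run REFINE with confidence parameter $\delta/3$. Put $k=s(1+\ln p)$. Call an example $x$ *bad* for a set $H$ of terms if either

- $x$ is positive and $|c\setminus x|>r/5$ for all $c\in H$, or
- $x$ is negative, is not an $r$-near miss, and has $|c\setminus x|\le r/2$ for some $c\in H$.

By Theorem 5.2, except with probability $\delta/3$, the output has at most $k$ terms and no sample point is bad for it.

There are at most $4^{nk}$ sets of at most $k$ terms. The probability that one of them has bad examples of measure above $\varepsilon/2$, none of which is drawn, is at most $4^{nk}e^{-\varepsilon p/2}$. For the stated sample size this is at most $\delta/3$.

Now put $\theta=\varepsilon\delta/6$, $\lambda=\theta/(2k\ln(1/\theta))$ and $N=\lceil\lambda^{-1}\ln(1/\theta)\rceil$. For each $c\in H$, form $N$ independent subterms by deleting each literal independently with probability $\lambda^{5/r}$. Let $h$ be the disjunction of all these subterms. It has at most $kN$ terms, which is the stated size.

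An example $x$ satisfies a given subterm of $c$ with probability $\lambda^{5|c\setminus x|/r}$. Let $x$ be neither bad nor an $r$-near miss. If $x$ is positive, $h$ rejects it with probability at most $(1-\lambda)^N\le\theta$. If $x$ is negative, $h$ accepts it with probability at most $kN\lambda^2\le\theta$.

By Markov's inequality, except with probability $\delta/3$, the errors of $h$ on such examples have measure at most $\varepsilon/2$. Adding the measure of the bad examples proves the theorem. ∎

By complementation the same result holds for CNF, with the roles of positive and negative examples exchanged.

## 7 Are the Conditions Too Strong?

Ling allows membership queries in Gold's paradigm but not in his PAC model. We cannot do without them. Repeat each variable $r+1$ times, and replace each literal by the conjunction of its copies. This keeps the number of terms, and no repeated example is an $r$-near miss. So a polynomial learner up to near misses that asked no queries would PAC-learn all of DNF.

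We next show that the logarithmic distance is necessary. A *$k$-junta* is a function that depends on at most $k$ of its $n$ variables. The known algorithms for learning $k$-juntas from random examples take time $n^{\Omega(k)}$, even under the uniform distribution [Mossel *et al.*, 2004; Valiant, 2015]. It is a standard conjecture that the exponent must grow with $k$.

**Theorem 7.1** *Assume there are one-way functions secure against polynomial-size circuits. Suppose $s$-term DNF is polynomially learnable up to $r(s)$-near misses for some $r(s)=o(\log s)$, by any polynomially evaluable hypotheses. Then there is a constant $e$ such that, for every $k$, $k$-juntas are learnable from random examples alone in time $O_k(n^e)$, under every distribution, with error $1/10$ and confidence $2/3$.*

*Proof.* We combine the signature construction of Angluin and Kharitonov [1995] with majority voting. One-way functions give a stateless signature scheme that is existentially unforgeable under chosen-message attack [Rompel, 1990; Goldreich, 2004]. Generate keys with security parameter $n$.

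Let $g(u)$ be the unknown $k$-junta, where $k\ge3$. Let $z$ consist of $u$, a purported signature of $u$, and a value for each gate of the verification circuit. Its length $N\ge n$ is bounded by a polynomial in $n$ that does not depend on $k$. The condition that some gate value is wrong, or that the output gate rejects, is a DNF $\psi(z)$ with $O(N)$ terms of length at most 3. So $F(z)=g(u)\vee\psi(z)$ has $2^k+O(N)$ terms of length at most $k$.

Put $\rho=\lfloor(\log N)/(4k)\rfloor$. Obtain $f$ from $F$ by replacing each variable by the majority of $2\rho+1$ new variables. Each literal becomes a DNF with at most $2^{2\rho+1}$ terms. Hence $f$ has at most $(2^k+O(N))\,2^k\sqrt N$ terms. For large $n$ this is at most $s=N^2$, and $\rho\ge r(s)$.

Given an example $(u,g(u))$, sign $u$, compute the gate values, and repeat each bit $2\rho+1$ times. The result is an example of $f$ with label $g(u)$. Changing at most $\rho$ of its bits changes no majority, so it is not an $r(s)$-near miss.

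To answer a membership query, first take majorities to obtain $z$. If $\psi(z)=1$, answer 1. Otherwise $z$ contains a valid signature of some $u$. If $u$ was among the examples, answer with its label. If not, the query is a forgery, and we stop. For any fixed $g$ and sequence of examples, the simulation is a polynomial-size circuit with a signing oracle. So a forgery has negligible probability.

Run the learner with $\varepsilon=\delta=1/100$. Predict $g(u)$ by applying its hypothesis to the encoding of $u$, with the signing coins chosen at random once. By Markov's inequality the error is at most $1/10$ with probability at least $2/3$. The running time is bounded by a polynomial in $n$ that does not depend on $k$. The finitely many small $n$ are handled by exhaustive search. ∎

Under these two assumptions, Theorems 6.1 and 7.1 place the boundary of polynomial learnability at $r=\Theta(\log s)$. At the other end of the range, the factor $1/r$ in Theorem 6.1 also has the right order.

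**Theorem 7.2** *Suppose there are numbers $\gamma_r\ge0$ with $r\gamma_r\to0$ such that, for each fixed integer $r$, DNF is learnable up to $r$-near misses in time $(ns/\varepsilon\delta)^{O(s^{\gamma_r})}$. Then for every $\gamma>0$, DNF is PAC-learnable with membership queries in time $(ns/\varepsilon\delta)^{O((ns)^\gamma)}$.*

*Proof.* Let $F$ have $s$ terms and $n$ variables. Encode an example by repeating each bit $2r+1$ times, and put $n'=(2r+1)n$. Define $f(x)=F(z)$ if $x$ is within distance $r$ of the encoding of $z$. Define $f(x)=1$ if there is no such $z$.

The second case holds exactly when $x$ contains $r+1$ disjoint pairs of unequal bits, each pair lying in one block. This is a DNF with at most $(2n')^{2r+2}$ terms.

For the first case, replace each literal of a term of $F$ by all its copies, and delete at most $r$ literals in all possible ways. This gives at most $s(n'+1)^r$ terms. An example within distance $r$ of the encoding of $z$ satisfies one of them exactly when $F(z)=1$.

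Thus $f$ has $s'=O_r((ns)^{2r+2})$ terms. Each query to $f$ needs at most one query to $F$, and no encoded example is an $r$-near miss. So learning $f$ on encoded examples PAC-learns $F$. It remains to choose $r$ with $(2r+2)\gamma_r\le\gamma$. ∎

## 8 Conclusions and Further Research

For a learner with membership queries, the difficulty of DNF lies in the negative examples within distance $o(\log s)$ of the target. Outside any fixed fraction of $\log s$, the data can be fitted in polynomial time by a DNF of polynomial size, whatever the distribution.

The degree of our polynomial is large, and we have not tried to reduce it. The result does not subsume Jackson's, since near misses can be common under the uniform distribution. It also leaves Ling's question about learners without queries where it was. It would be interesting to know whether the queries can be allowed to be unreliable near the boundary, and whether first-order clauses admit a notion of near miss with the same effect.

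## References

[Alman *et al.*, 2025a] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.

[Alman *et al.*, 2025b] J. Alman, S. Nadimpalli, S. Patel, and R. Servedio. Faster exact learning of k-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

[Angluin, 1988] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4), 1988.

[Angluin and Kharitonov, 1995] D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 50(2), 1995.

[Bary-Weisberg *et al.*, 2020] G. Bary-Weisberg, A. Daniely, and S. Shalev-Shwartz. Distribution free learning with local queries. In *Proceedings of ALT*, 2020.

[Blum *et al.*, 1998] A. Blum, P. Chalasani, S. Goldman, and D. Slonim. Learning with unreliable boundary queries. *JCSS*, 56(2), 1998.

[Blumer *et al.*, 1987] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

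[Bshouty, 1995] N. Bshouty. Exact learning Boolean functions via the monotone theory. *Information and Computation*, 123(1), 1995.

[Daniely and Shalev-Shwartz, 2016] A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *Proceedings of COLT*, 2016.

[Goldreich, 2004] O. Goldreich. *Foundations of Cryptography, Volume 2*. Cambridge University Press, 2004.

[Impagliazzo *et al.*, 2010] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM J. Computing*, 39(4), 2010.

[Indyk and Motwani, 1998] P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In *Proceedings of STOC*, 1998.

[Jackson, 1997] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 55(3), 1997.

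[Klivans and Servedio, 2004] A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, 68(2), 2004.

[Ling, 1991] X.C. Ling. Inductive learning from good examples. In *Proceedings of IJCAI*, 1991.

[Mossel *et al.*, 2004] E. Mossel, R. O'Donnell, and R. Servedio. Learning functions of k relevant variables. *JCSS*, 69(3), 2004.

[Rompel, 1990] J. Rompel. One-way functions are necessary and sufficient for secure signatures. In *Proceedings of STOC*, 1990.

[Valiant, 1984] L.G. Valiant. A theory of the learnable. *Comm. ACM*, 27(11), 1984.

[Valiant, 2015] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM*, 62(2), 2015.

[Winston, 1984] P.H. Winston. *Artificial Intelligence*. Addison-Wesley, second edition, 1984.
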